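\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{How Much Symmetry Can the Random Depth Guarantee?\\ Centerpoint Theorems and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The metric depth and the random depth order functional data by their distance to a center of symmetry. When there is no exact center, the probability $1/2$ in its definition is lowered to a level $1/2-\delta$. For general distances, the only level known to suit every distribution is zero, and then every point of the support is a center. We study how far this can be improved. In every separable metric space, a random center based on $m$ test curves and $n\gg m\log m$ further curves reaches a level of order $1/m$ with any prescribed probability below one. This order is optimal in the worst case. For distributions with full support, we then seek a level valid for all $n$ and $m$. For curves recorded at $k\geq3$ points, the best such level is $1/(k+1)$ under the $\LL_2$ and supremum distances, and zero under every other $\LL_p$ distance. In these dimensions, the Euclidean norms are the only smooth or strictly convex norms that guarantee a positive level. No infinite-dimensional separable Banach space guarantees one.
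\end{abstract}

\section{Introduction}

A statistical depth ranks the elements of a space from the most central to the most outlying. The halfspace depth of \citet{Tukey} is the standard example in $\RR^k$, and \citet{NB16} listed the properties expected of a depth for functional data. Two constructions were designed with that list in mind: the metric depth \citep{NB21} and its version for large data sets, the random depth \citep{NA}. Both decrease with the distance to a center of symmetry. A curve $z$ is such a center when, for every test curve $x$, the set
\begin{equation}\label{H}
\HH^z_x:=\bigl\{y: d(x,y)\geq\max\{d(x,z),d(y,z)\}\bigr\}
\end{equation}
has probability at least $1/2$. The metric depth tests against the whole support. The random depth draws $m$ test curves and estimates the probabilities from $n$ further curves.

A center need not exist, so the threshold is lowered to $1/2-\delta$. \citet[Section 3.1]{NA} observe that some $\delta\in[0,1/2]$ always works, and conclude that the random depth is available for every distribution. At $\delta=1/2$, however, every point of the support qualifies, and the resulting order is arbitrary. The aim of this paper is to find how large a level $1/2-\delta$ can be guaranteed.

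The model for such a result is the centerpoint theorem of \citet{Rado}: every distribution on $\RR^k$ has a point of halfspace depth at least $1/(k+1)$. This bound underlies the robustness of the Tukey median \citep{DG}. For the Euclidean distance, $\HH^z_x$ contains the halfspace $\{y:\langle y-z,x-z\rangle\leq0\}$, so Rado's theorem already gives the level $1/(k+1)$ for distributions with full support. We know of no corresponding bound for other distances. The question matters because \citet{NA} use several: the $\LL_2$ distance in their simulations, the $\LL_1$ distance for Positron Emission Tomography (PET) curves recorded at $32$ times, and the supremum distance in their study of the integrated depth.

We give two answers. The first holds in any separable metric space and needs no assumption on the distribution. For each $t>0$, some point of the support reaches the level $t$ against all test curves outside a set of probability $7t$. Hence the random depth reaches a level of order $1/m$ when $n\gg m\log m$. In every infinite-dimensional normed space there are distributions for which it does no better.

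The second answer concerns distributions with full support and levels that do not deteriorate with $m$. The optimal levels are as follows.
\begin{center}
\begin{tabular}{l|c}
Space & Guaranteed level\\ \hline
$\RR^k$, $\LL_2$ or supremum distance & $1/(k+1)$\\
$\RR^k$, $k\geq3$, $\LL_p$ distance with $1\leq p<\infty$, $p\neq2$ & $0$\\
$\RR^k$, $k\geq3$, any non-Euclidean norm that is smooth or strictly convex & $0$\\
Any infinite-dimensional separable Banach space & $0$
\end{tabular}
\end{center}
The distributions behind the second and third rows consist of positive multiples of a single curve plus small Gaussian noise. For those distances we also show that an arbitrarily small contamination can carry the best centers arbitrarily far away.

Several earlier results are related. The relation $y\in\HH^z_x$ says that $z$ lies in the lens of $x$ and $y$, so the average of $P(\HH^z_x)$ over $x$ is the lens depth of \citet{LM}. In Euclidean spaces, \citet{MS} find a point in a dimension-free fraction of the thick shapes spanned by pairs of data, and \citet{PPV} find perfect matchings whose diametral balls meet. These results count pairs or give each $x$ one partner, whereas we need a positive mass of partners for nearly every $x$. \citet{MN} obtain, from a Helly number, the sharp centerpoint constant of a depth built on translates of a convex body. Their constant is never below $1/(k+1)$, while ours can vanish in a fixed dimension. The effect of randomizing the halfspace depth is studied by \citet{BLO}.

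Section \ref{sN} contains the notation. Section \ref{sM} proves the general bounds and constructs the counterexamples. Section \ref{sC} compares the usual distances, and Section \ref{sA} treats contaminated and skewed data. Section \ref{sD} concludes and states what remains open.

\section{Notation and background on functional symmetry}\label{sN}

Throughout, $(\F,d)$ is a separable metric space and $P$ is a Borel probability on it with support $S$. We say that $P$ has \emph{full support} if $S=\F$. The point mass at $y$ is $\Delta_y$. The empirical distributions $P_n$ and $P_m$ come from two independent i.i.d.\ sequences with law $P$, and $S_m$ is the support of $P_m$. A statement holds with probability at least $p$ if it holds on a measurable event of probability at least $p$.

Let $\delta\in[0,1/2]$. Following \citet{NB21}, $z\in S$ is a \emph{center of $(d,\delta)$-symmetry} if $P(\HH^z_x)\geq1/2-\delta$ for all $x\in S$. Following \citet{NA}, $z\in S$ is a \emph{center of $\delta$-random symmetry} if $P_n(\HH^z_x)\geq1/2-\delta$ for all $x\in S_m$. Those papers intersect \eqref{H} with $S$, which changes none of these probabilities. Note that $z\in\HH^z_x$ and $\HH^z_z=\F$. Moreover,
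\begin{equation}\label{ball}
P(\HH^z_x)\geq a\quad\text{and}\quad P\{y:d(x,y)\leq r\}>1-a\qquad\text{imply}\qquad d(x,z)\leq r,
\end{equation}
because the two sets must meet.

When $\F$ is a real normed space, $d(x,y)=\|x-y\|$ and
$$J(u):=\{g\in\F^*:\|g\|\leq1,\ g(u)=\|u\|\}.$$
The norm is \emph{smooth} if $J(u)$ is a singleton for all $u\neq0$, and \emph{strictly convex} if it is constant on no nontrivial segment. We write $u\to v$ if $\|u-sv\|<\|u\|$ for some $s>0$. This relation is open in $(u,v)$ and is unaffected by positive scalings of either vector. By the formula for the one-sided derivative of a convex function,
\begin{equation}\label{arrow}
u\to v\quad\Longleftrightarrow\quad g(v)>0\text{ for all }g\in J(u).
\end{equation}
In particular, $u\to v$ and $u\to-v$ cannot both hold. When neither holds, $u$ is \emph{Birkhoff orthogonal} to $v$, written $u\perp v$.

We use three classical results. A nonzero separable Banach space has a unit vector at which the norm is G\^ateaux differentiable \citep{Mazur}. An infinite-dimensional normed space contains every finite-dimensional Euclidean space with distortion arbitrarily close to one \citep{Dvoretzky}. In dimension at least three, $\perp$ is a symmetric relation if and only if the norm comes from an inner product \citep{Day,James}.

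\section{Methodology}\label{sM}

\subsection{Definition of the level of symmetry}

It is convenient to work with the largest admissible value of $1/2-\delta$.

\begin{definition}[Level of symmetry]
The \emph{level} and the \emph{random level} of $P$ are
$$\alpha(P):=\sup_{z\in S}\inf_{x\in S}P(\HH^z_x),\qquad \alpha_{n,m}(P):=\max_{z\in S}\min_{x\in S_m}P_n(\HH^z_x).$$
The \emph{guaranteed level} of a separable Banach space is
$$\alpha^*(\F):=\inf\{\alpha(P):P\text{ has full support}\}.$$
\end{definition}

A center of $\delta$-random symmetry exists exactly when $\alpha_{n,m}(P)\geq1/2-\delta$. Some condition on the support is needed for a positive bound on $\alpha(P)$. For instance, the uniform distribution on a Euclidean circle has level zero, as is seen by taking $x$ antipodal to $z$.

\subsection{Theoretical properties in metric spaces}

For a fixed number of test curves, no such condition is needed. The reason is the following property of finite data sets, which we prove by a greedy matching with capacities.

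\begin{lemma}\label{greedy}
Let $y_1,\dots,y_N\in\F$, with repetitions allowed, and let $1\leq q<N$ be an integer. There is an index $a$ such that at most $6q$ indices $i$ satisfy
$$\#\{j:y_j\in\HH^{y_a}_{y_i}\}\leq q.$$
\end{lemma}

\begin{proof}
Examine the pairs $\{i,j\}$ of distinct indices in nonincreasing order of $d(y_i,y_j)$, breaking ties arbitrarily. Call an index \emph{full} once it belongs to $2q$ accepted pairs. Accept a pair if neither of its members is full when it is examined. Let $\Gamma(i)$ be the final set of partners of $i$, so that $|\Gamma(i)|\leq2q$. Let $a$ be an index that never becomes full if there is one, and otherwise an index that becomes full last.

Let $i\notin\Gamma(a)\cup\{a\}$. The pair $\{i,a\}$ was rejected, so $i$ or $a$ was full at that time. If $a$ was full, every index was. In either case $i$ was full, so all its accepted pairs had been examined earlier. Hence
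\begin{equation}\label{late}
|\Gamma(i)|=2q\quad\text{and}\quad d(y_i,y_j)\geq d(y_i,y_a)\ \text{ for all }j\in\Gamma(i).
\end{equation}
Now let $j\in\Gamma(i)\setminus\Gamma(a)$. Then $j\neq a$, because $i\notin\Gamma(a)$. So \eqref{late} also applies to $j$, and gives $d(y_i,y_j)\geq d(y_j,y_a)$. Thus $y_j\in\HH^{y_a}_{y_i}$.

Consequently, if such an $i$ satisfies the inequality in the statement, then $|\Gamma(i)\cap\Gamma(a)|\geq q$. Since
$$\sum_i|\Gamma(i)\cap\Gamma(a)|=\sum_{j\in\Gamma(a)}|\Gamma(j)|\leq4q^2,$$
this happens for at most $4q$ indices. The set $\Gamma(a)$ contributes at most $2q$ more. The index $a$ does not contribute, as its count is $N$.
\end{proof}

\begin{theorem}\label{metric}
Let $P$ be a probability on a separable metric space and let $t>0$.
\begin{enumerate}
\item[(i)] There is $z\in S$ such that $P\{x:P(\HH^z_x)\leq t\}\leq7t$.
\item[(ii)] For all $n$ and $m$, $\alpha_{n,m}(P)>t$ with probability at least $1-14mt-m\exp(-nt/4)$.
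\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $t<1/7$. Put $b(z):=P\{x:P(\HH^z_x)\leq t\}$ and $\eta:=t/8$. Draw $Y_1,\dots,Y_N$ independently from $P$. With probability tending to one as $N\to\infty$, for all $a,i\leq N$,
$$\#\{j:Y_j\in\HH^{Y_a}_{Y_i}\}\leq N\{P(\HH^{Y_a}_{Y_i})+\eta\},\qquad
\#\{j:P(\HH^{Y_a}_{Y_j})\leq t\}\geq N\{b(Y_a)-\eta\}.$$
Indeed, condition on $(Y_a,Y_i)$ for the first inequality and on $Y_a$ for the second. Each count is then binomial up to at most two terms, so Hoeffding's inequality and a union bound apply.

Fix a sample in $S$ with these properties. Apply Lemma \ref{greedy} with $q=\lceil N(t+\eta)\rceil$. Every $i$ with $P(\HH^{Y_a}_{Y_i})\leq t$ is among the at most $6q$ exceptional indices. Hence, for large $N$,
$$b(Y_a)\leq\eta+6q/N\leq6t+7\eta+6/N\leq7t.$$

(ii) Take $z$ from (i) with $2t$ in place of $t$. With probability at least $1-14mt$, every $x\in S_m$ has $P(\HH^z_x)>2t$. For each such $x$, Chernoff's inequality bounds the conditional probability of $P_n(\HH^z_x)\leq t$ by $\exp(-nt/4)$.
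\end{proof}

The same proofs apply to pseudo-metrics. The next examples show that the order $1/m$ cannot be improved.

\begin{theorem}\label{sharp}
Let $N\geq4$. In each of the following settings there is a distribution $P$ such that, for all $n$ and $m$, $\alpha_{n,m}(P)\leq8/N$ with probability at least $1-2\exp(-m/N)-N\exp\{-n/(3N)\}$.
\begin{enumerate}
\item[(i)] $\F=\LL_1[0,1]$, with $P$ of full support.
\item[(ii)] $\F$ is any infinite-dimensional normed space, with $P$ of finite support.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $P$ is an equally weighted mixture of $N$ components, two of which are $\Delta_0$ and $\Delta_b$. We show that, for every $z\in S$, one of $\HH^z_0$ and $\HH^z_b$ has positive mass under at most four components. This suffices. Both $0$ and $b$ lie in $S_m$ except with probability at most $2\exp(-m/N)$. By Chernoff's inequality, no component supplies more than $2n/N$ of the $n$ observations, except with probability at most $N\exp\{-n/(3N)\}$.

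(i) Let $y_1,\dots,y_{N-3}$ have norm one and be carried by disjoint intervals $I_i$, and let $b=\sum_iy_i$. The other components are the $\Delta_{y_i}$ and one distribution with full support. Let $z\neq0$. If $y_i\in\HH^z_0$, then
$$1\geq\|y_i-z\|\geq1+\|z\|-2\int_{I_i}|z|.$$
So $I_i$ carries at least half of $\|z\|$, which is possible for at most two indices. As $0\notin\HH^z_0$, the claim holds for $z$. For $z=0$, the set $\HH^0_b$ contains neither $b$ nor any $y_i$, since $\|b-y_i\|<\|b\|$.

(ii) First let $v_0,\dots,v_{N-2}$ be orthonormal vectors, and let $P$ be uniform on $0$, $b=3v_0$ and $y_i=v_0+2v_i$, $1\leq i\leq N-2$. For $i\neq j$,
$$\|y_i\|^2=5,\qquad\|y_i-y_j\|^2=\|b-y_i\|^2=8,\qquad\|b\|^2=9.$$
Within $S$, therefore, $\HH^{y_i}_0\subseteq\{y_i,b\}$, $\HH^b_0=\{b\}$ and $\HH^0_b=\{0\}$. These inclusions rest on strict inequalities between distances, so Dvoretzky's theorem transfers the example to $\F$.
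\end{proof}

\begin{corollary}
Let $\varepsilon\in(0,1)$, $m\to\infty$ and $n/(m\log m)\to\infty$. Uniformly over separable metric spaces and distributions, $\alpha_{n,m}(P)>\varepsilon/(14m)$ with probability at least $1-\varepsilon-o(1)$. In the settings of Theorem \ref{sharp} there are distributions, depending on $m$, for which $\alpha_{n,m}(P)\leq9\log(2/\varepsilon)/m$ with probability at least $1-\varepsilon-o(1)$.
\end{corollary}

\begin{proof}
Take $t=\varepsilon/(14m)$ in Theorem \ref{metric} and $N=\lfloor m/\log(2/\varepsilon)\rfloor$ in Theorem \ref{sharp}.
\end{proof}

\subsection{Theoretical properties in normed spaces}

We turn to levels that do not depend on $m$. The upper bounds come from finite sets of the following kind.

\begin{definition}[Centerless set]
A finite subset $Y$ of a normed space $\F$ is \emph{centerless} if there are a finite set $K\subset\F$ and a margin $\eta>0$ with the following property. For every $z\in\F$, some $x\in K$ satisfies
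\begin{equation}\label{margin}
\|x-y\|+\eta\leq\max\{\|x-z\|,\|y-z\|\}
\end{equation}
for all but at most one $y\in Y$.
\end{definition}

\begin{lemma}\label{smooth}
Let $Y$ be a centerless set of $N$ points in a separable Banach space, and let $\varepsilon>0$. There is a mixture $P$ of Gaussian distributions with means in $Y$ that has full support and satisfies $\alpha(P)<1/N+\varepsilon$. Almost surely, $\alpha_{n,m}(P)<1/N+\varepsilon$ for all sufficiently large $n$ and $m$.
\end{lemma}

\begin{proof}
Let $G=\sum_j2^{-j}\xi_jv_j$, where the $\xi_j$ are independent standard normal variables and the $v_j$ are dense in the unit sphere. Then $G$ has full support. Choose $\sigma>0$ with $\Pr(\|\sigma G\|\geq\eta/4)<\varepsilon$. Let $P$ be the law of a uniform element of $Y$ plus an independent copy of $\sigma G$.

For $y\in Y$, let $C_y$ be the set of points at distance at least $\eta/4$ from $Y\setminus\{y\}$. Then $P(C_y)<1/N+\varepsilon$. Given $z$, take $x\in K$ as in \eqref{margin}. By the triangle inequality, $\HH^z_{x'}$ lies in one of the sets $C_y$ whenever $\|x'-x\|<\eta/4$. This bounds $\alpha(P)$. Almost surely, for all large $m$ and $n$, the set $S_m$ contains such an $x'$ for every $x\in K$, and $P_n(C_y)<1/N+\varepsilon$ for every $y\in Y$.
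\end{proof}

Our first use of the lemma shows that no norm improves on Rado's constant.

\begin{theorem}\label{upper}
Every separable Banach space $\F$ of dimension at least $k$ contains a centerless set of $k+1$ points. Hence $\alpha^*(\F)\leq1/(k+1)$, and $\alpha^*(\F)=0$ if $\F$ is infinite-dimensional.
\end{theorem}

\begin{proof}
We use induction on $k$. For $k=0$, any single point is centerless. For $k\geq1$, Mazur's theorem gives a unit vector $e$ and $f\in J(e)$ such that, for every $v$,
\begin{equation}\label{gateaux}
\|Te-v\|=T-f(v)+o(1)\qquad\text{as }T\to\infty.
\end{equation}
The space $\ker f$ has a centerless set $Y_0$ of $k$ points, with test set $K_0$ and a margin that we write as $8\eta$. By \eqref{gateaux}, we can choose $T>0$ such that
$$\|Te-x\|\leq T-2\eta\ \text{ for }x\in K_0+3\eta e,\qquad\|\pm Te-y\|\leq T+\eta/2\ \text{ for }y\in Y_0.$$
We claim that $Y_0\cup\{Te\}$ is centerless, with test set $(K_0+3\eta e)\cup\{Te,-Te\}$ and margin $\eta/2$.

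If $|f(z)|\geq\eta$, one of the points $x=\pm Te$ has $\|x-z\|\geq|f(x-z)|\geq T+\eta$. Then \eqref{margin} holds with margin $\eta/2$ for all $y\in Y_0$.

If $|f(z)|<\eta$, put $z_0=z-f(z)e$. Let $x_0\in K_0$ be the test point for $z_0$, and put $x=x_0+3\eta e$. For all but at most one $y\in Y_0$,
$$\|x-y\|\leq\max\{\|x_0-z_0\|,\|y-z_0\|\}-5\eta\leq\max\{\|x-z\|,\|y-z\|\}-\eta.$$
Finally, $\|Te-z\|\geq T-f(z)>T-\eta\geq\|Te-x\|+\eta$. This proves the claim. The bounds on $\alpha^*$ follow from Lemma \ref{smooth}.
\end{proof}

In finite dimension, both our negative and our positive results are expressed through the same cones. For $e\neq0$, define
$$A(e):=\{u:u\to e\text{ or }e\to u\},\qquad W(e):=\{w:g(w)\geq0\text{ for all }u\in A(e)\text{ and }g\in J(u)\}.$$
Thus $W(e)$ consists of the directions along which the norm is nondecreasing throughout the open set $A(e)$. If there is no such nonzero direction, widely spaced multiples of $e$ have no center.

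\begin{theorem}\label{collapse}
Let $\F$ be a finite-dimensional normed space and let $e$ be a unit vector with $W(e)=\{0\}$. There is $M>1$ such that $\{Me,M^2e,\dots,M^Ne\}$ is centerless for every $N$. Hence $\alpha^*(\F)=0$.
\end{theorem}

\begin{proof}
For each unit vector $z$ there are $u\in A(e)$ and $g\in J(u)$ with $g(z)<0$. By compactness, there are finitely many unit vectors $u_l\in A(e)$, functionals $g_l\in J(u_l)$ and $c\in(0,1)$ such that
$$\min_lg_l(z)\leq-c\|z\|\qquad\text{for all }z\in\F.$$
By convexity of the norm, after decreasing $c$ we may assume that each $l$ satisfies one of
$$\text{(a)}\ \ \|e-su_l\|\leq1-cs\ \text{ for }0\leq s\leq c,\qquad\text{(b)}\ \ \|u_l-se\|\leq1-cs\ \text{ for }0\leq s\leq c.$$
Put $M=8/c^3$ and $y_i=M^ie$. We verify \eqref{margin} with $\eta=1$. If $\|z\|\geq M^N+1$, then $x=0$ works for all $i$. Otherwise, choose $l$ with $g_l(z)\leq-c\|z\|$.

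In case (b), take $x=Ru_l$ with $R=M^N/c$. Then $\|x-y_i\|\leq R-cM^i\leq R-1$ for all $i\leq N$, while $\|x-z\|\geq g_l(x-z)\geq R$.

In case (a), let $r$ be the least of $1,2,4,\dots$ with $r\geq\|z\|$, and take $x=(2r/c)u_l$. If $M^i\geq2r/c^2$, then (a) gives
$$\|x-y_i\|\leq M^i-2r\leq\|y_i-z\|-1.$$
If $M^i\leq cr/4$, then $r>1$, so $\|z\|>r/2$ and
$$\|x-z\|\geq g_l(x-z)\geq\|x\|+cr/2\geq\|x\|+2M^i\geq\|x-y_i\|+1.$$
The remaining indices satisfy
\begin{equation}\label{window}
cr/4<M^i<2r/c^2.
\end{equation}
The endpoints have ratio $M$, so there is at most one such index. Since $\|z\|<M^N+1$, only finitely many values of $r$, and hence of $x$, are used. Lemma \ref{smooth} completes the proof.
\end{proof}

In the other direction, we ask that the cones $W(e)$ be nontrivial in a compatible way.

\begin{assumption}\label{ass}
There is a choice of $w(e)\in W(e)$, $e\neq0$, such that for every $v\neq0$ some linear functional $h_v$ is strictly positive on $\{w(e):e\to v\}$.
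\end{assumption}

\begin{theorem}\label{positive}
Let $\F$ be a $k$-dimensional normed space satisfying Assumption \ref{ass}. For every probability $Q$ on $\F$ there is $z\in\F$ with $Q(\HH^z_x)\geq1/(k+1)$ for all $x\in\F$. Hence $\alpha^*(\F)=1/(k+1)$, and every $P$ with full support has $\alpha_{n,m}(P)\geq1/(k+1)$ for all $n$, $m$ and all samples.
\end{theorem}

The proof combines Carath\'eodory's theorem with a fixed point, as in the theory of supermajority voting \citep{Greenberg}. That argument relies on a convexity property which fails here. We replace it by a perturbation whose size decreases with the distance to the test curve.

\begin{proof}
Write $u\sim v$ if $\|u-v\|<\max\{\|u\|,\|v\|\}$. Then $y\notin\HH^z_x$ if and only if $x-z\sim y-z$. If $u\sim v$, both vectors are nonzero; moreover $v\to u$ when $\|u\|\leq\|v\|$, and $u\to v$ otherwise.

Suppose that no $z$ is as claimed. Then the sets
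$$U(u):=\bigl\{z:Q\{y:u\sim y-z\}>k/(k+1)\bigr\},\qquad u\neq0,$$
cover $\F$. They are open by Fatou's lemma. Choose $R$ with $Q\{y:\|y\|<R\}>k/(k+1)$, and let $B$ be the closed ball of radius $R$ about the origin. If $\|z\|=R$, then $z\in U(-z)$. By compactness, $B$ is covered by open sets $V_i\subseteq U(u_i)$, $1\leq i\leq L$, each of which either lies in the interior of $B$ or satisfies
\begin{equation}\label{bdry}
\|z+u_i\|<R\qquad\text{for all }z\in V_i.
\end{equation}
Number them so that $\|u_1\|\leq\dots\leq\|u_L\|$. For $\tau>0$, put
$$\psi_i:=w(u_i)+\tau^{2i}u_i.$$

We claim that, for small $\tau$, the following holds for every $E\subseteq\{1,\dots,L\}$:
\begin{equation}\label{sep}
\text{if some $v$ has $u_i\sim v$ for all $i\in E$, then }0\notin\operatorname{conv}\{\psi_i:i\in E\}.
\end{equation}
There are finitely many sets $E$, so it suffices to fix one $E$ and one such $v$. Let $g\in J(v)$, and let $j$ be the number of $i\leq L$ with $\|u_i\|\leq\|v\|$. For $i\in E$ we have $v\in A(u_i)$, so $g(w(u_i))\geq0$. Therefore
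$$(g+\tau^{2j+1}h_v)(\psi_i)\geq\tau^{2i}g(u_i)+\tau^{2j+1}h_v(w(u_i))+\tau^{2i+2j+1}h_v(u_i).$$
If $i\leq j$, the first term has the lowest power of $\tau$, and it is positive because $v\to u_i$. If $i>j$, the second term has the lowest power, and it is positive because $u_i\to v$. For small $\tau$, one linear functional is thus positive on all $\psi_i$, $i\in E$. This proves \eqref{sep}.

Fix such a $\tau$. Let $(\phi_i)$ be a continuous partition of unity on $B$ subordinate to $(V_i)$, and put $\Psi(z)=\sum_i\phi_i(z)\psi_i$. Suppose that $\Psi(z)=0$. By Carath\'eodory's theorem, $0\in\operatorname{conv}\{\psi_i:i\in E\}$ for a set $E$ of at most $k+1$ indices with $z\in V_i$. The sets $\{y:u_i\sim y-z\}$, $i\in E$, each have mass above $k/(k+1)$, so they have a common point. This contradicts \eqref{sep}.

Hence $\Psi$ does not vanish, and Brouwer's theorem gives $z\in B$ with $z=R\Psi(z)/\|\Psi(z)\|$. Then $\|z\|=R$. Every $i$ with $\phi_i(z)>0$ therefore satisfies \eqref{bdry}, so that $-z\to u_i$. For $g\in J(-z)$ this gives $g(u_i)>0$ and $g(w(u_i))\geq0$. Thus $g(\Psi(z))>0$, and so $g(z)>0$. But $g(z)=-R$, a contradiction.

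The remaining assertions follow by taking $Q=P$ and $Q=P_n$, together with Theorem \ref{upper}.
\end{proof}

\section{Comparison of the usual distances}\label{sC}

Theorems \ref{collapse} and \ref{positive} together cover the distances in common use. Each value of $\alpha^*$ below also applies to the random level: the lower bounds hold for all samples by Theorem \ref{positive}, and the upper bounds hold for large $n$ and $m$ in the sense of Lemma \ref{smooth}.

\begin{theorem}\label{class}
Let $\F$ be a $k$-dimensional space whose norm is smooth or strictly convex. Then $\alpha^*(\F)=1/(k+1)$ if Birkhoff orthogonality is symmetric, and $\alpha^*(\F)=0$ otherwise. In particular, for $k\geq3$, $\alpha^*(\F)>0$ if and only if the norm is Euclidean.
\end{theorem}

\begin{proof}
Suppose first that $\perp$ is symmetric, and let $u\to v$. By \eqref{arrow}, $u\to v_s:=(1-s)v+su$ for all $s\in[0,1]$. So $v_s\perp u$ fails, and exactly one of $v_s\to u$ and $v_s\to-u$ holds. Both conditions are open and the first holds at $s=1$. Hence $v\to u$, and the relation $\to$ is symmetric. By \eqref{arrow}, Assumption \ref{ass} holds with $w(e)=e$ and any $h_v\in J(v)$, so Theorem \ref{positive} applies.

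By Theorem \ref{collapse}, it remains to show that $\perp$ is symmetric whenever $W(e)\neq\{0\}$ for all $e\neq0$. Fix $e\neq0$ and a nonzero $w\in W(e)$.

Let the norm be smooth. Every unit functional $g$ with $g(e)>0$ is the only element of $J(u)$ for some $u$, and then $u\to e$. So $g(w)\geq0$ for all these $g$, which forces $w$ to be a positive multiple of $e$. Now let $e\perp u$. The functional in $J(e)$ vanishes at $u$, so $e\to\pm u+se$ for every $s>0$. Since $e\in W(e)$, both functions $s\mapsto\|\pm u+se\|$ are nondecreasing on $(0,\infty)$. Thus $u\perp e$.

Let the norm be strictly convex. If $u$ lies in the open set $A(e)\cap(-A(e))$, then $g(w)=0$ for all $g\in J(u)$. The norm would then be constant on a short segment parallel to $w$, so that set is empty. Suppose that $u\perp e$ holds and $e\perp u$ fails. Changing the sign of $u$ if necessary, we have $e\to u$. For small $s>0$, the vector $u'=u-se$ still satisfies $e\to u'$. By $u\perp e$ and strict convexity, $\|u\|<\|u'\|$, which shows that $-u'\to e$. Then $u'\in A(e)\cap(-A(e))$, a contradiction.

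The last assertion follows from the theorem of Day and James.
\end{proof}

The supremum norm is neither smooth nor strictly convex, and the reduction to Rado's theorem fails for it. In the plane, for example, $\HH^0_{(20,10)}$ omits $(1,-8)$, $(-10,40)$ and $(10,0)$. These points surround the origin, so the set contains no halfplane through the origin. Nevertheless, this norm belongs to a family for which Rado's constant remains valid.

\begin{proposition}\label{reflect}
Let $\mathcal R\subset\RR^k\setminus\{0\}$ be compact and span $\RR^k$. Suppose that, for every $\rho\in\mathcal R$, the orthogonal reflection $s_\rho$ in the hyperplane normal to $\rho$ preserves $\mathcal R$. Then the norm $\|x\|=\max_{\rho\in\mathcal R}\langle\rho,x\rangle$ satisfies Assumption \ref{ass}.
\end{proposition}

\begin{proof}
Let $\mathcal R(u)$ be the set of maximizers for $u$. Then $J(u)$ is its convex hull. If $\rho'\in\mathcal R(u)$ and $\rho\in\mathcal R$, the inequality $\langle s_\rho\rho',u\rangle\leq\langle\rho',u\rangle$ reads
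\begin{equation}\label{root}
\langle\rho,\rho'\rangle\langle\rho,u\rangle\geq0.
\end{equation}
Choose $w(e)\in\mathcal R(e)$ and put $h_v=\langle\cdot,v\rangle$. By \eqref{arrow}, $e\to v$ implies $h_v(w(e))>0$.

It remains to check that $\langle w(e),\rho'\rangle\geq0$ for $u\in A(e)$ and $\rho'\in\mathcal R(u)$. If $e\to u$, then $\langle w(e),u\rangle>0$ and \eqref{root} applies. If $u\to e$, then $\langle\rho',e\rangle>0$ and \eqref{root} applies with the roles of $u$ and $e$ exchanged.
\end{proof}

The signed coordinate vectors give the supremum norm. A union of Euclidean spheres in orthogonal blocks gives the norm $\max_t|x(t)|$ for vector-valued curves. The differences of distinct coordinate vectors give the range, $\max_tx(t)-\min_tx(t)$, on the space of centered curves.

We can now treat every discretized $\LL_p$ distance. Positive quadrature weights are allowed, since a rescaling of the coordinates removes them isometrically.

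\begin{corollary}\label{Lp}
Let $k\geq3$ and $1\leq p\leq\infty$, and give $\F=\RR^k$ the $\LL_p$ distance. Then $\alpha^*(\F)=1/(k+1)$ for $p\in\{2,\infty\}$, and $\alpha^*(\F)=0$ for every other $p$.
\end{corollary}

\begin{proof}
Theorem \ref{class} covers $1<p<\infty$. Proposition \ref{reflect} and Theorem \ref{positive} cover $p=\infty$. For $p=1$, let $e=(1,\dots,1)/k$, so that $e\to u$ if and only if $\sum_tu_t>0$. Every nonconstant vector $g\in\{-1,1\}^k$ is the sign pattern of such a $u$, and then $g\in J(u)$. These vectors come in opposite pairs, so every $w\in W(e)$ is orthogonal to all of them. As $k\geq3$, for each coordinate there are two of them that differ only there. Hence $W(e)=\{0\}$, and Theorem \ref{collapse} applies.
\end{proof}

\section{Applications to contaminated and skewed data}\label{sA}

\subsection{Contamination}

A natural rule is to take $\delta$ as small as the data allow. Whether this rule is robust depends on the distance. Part (i) below applies to the $\LL_2$ and supremum distances. Part (ii) applies to every norm found to have level zero in Section \ref{sC}.

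\begin{proposition}
Let $\F$ be a $k$-dimensional normed space, let $\varepsilon\in(0,1/2)$, and write $Q_o=(1-\varepsilon)P+\varepsilon\Delta_o$.
\begin{enumerate}
\item[(i)] Let Assumption \ref{ass} hold, let $\varepsilon<1/(k+1)$ and let $P$ have full support. For $\delta=1/2-1/(k+1)$, the centers of $(d,\delta)$-symmetry of $Q_o$ form a nonempty set that is bounded uniformly in $o$.
\item[(ii)] Let $W(e)=\{0\}$ for some unit vector $e$, and let $\delta=1/2-\varepsilon$. There is a $P$ with full support such that, for every $R>0$, some $Q_o$ has centers of $(d,\delta)$-symmetry and all of them have norm larger than $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Centers exist by Theorem \ref{positive}. One ball has $Q_o$-mass above $k/(k+1)$ for all $o$, and by \eqref{ball} it contains every center.

(ii) Take $M$ and $c$ from the proof of Theorem \ref{collapse}, an integer $N$ with $2/(N+1)<\varepsilon$, and a distribution $\gamma$ with full support. Put
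$$P=\frac1{N+1}\Bigl(\gamma+\sum_{i=1}^N\Delta_{M^ie}\Bigr),\qquad o=M^Le,$$
where $L>N$ and $M^L\geq2\max\{1,2R\}/c^2$. The point $o$ is a center, since $o\in\HH^o_x$ for all $x$. Let $\|z\|\leq R$. That proof, with $L$ in place of $N$, gives an $x$ such that $\HH^z_x$ contains at most one of the points $M^ie$, $1\leq i\leq L$. By \eqref{window}, this point is not $o$. Hence $Q_o(\HH^z_x)\leq2/(N+1)<\varepsilon$, and $z$ is not a center.
\end{proof}

\subsection{Skewness}

The curves in Theorem \ref{collapse} have widely different amplitudes. On a fine grid, independent skewed noise of bounded size is enough to make the $\LL_1$ level exponentially small.

\begin{proposition}
Let $F$ be a distribution with support $[0,1]$ whose mean $\mu$ differs from its median $\nu$, and let $P=F^{\otimes k}$. Under the unweighted $\LL_1$ distance, $\alpha(P)\leq\exp(-ck)$, where $c>0$ depends only on $F$. Under the $\LL_2$ and supremum distances, $\alpha(P)\geq1/(k+1)$.
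\end{proposition}

\begin{proof}
After a reflection we may assume $\mu>\nu$. Put $\tau=(\mu+\nu)/2$ and $\varphi(s)=\int|y-s|\,dF(y)$. The median is unique, so the convex function $\varphi$ has its only minimum at $\nu$, and $\beta:=\varphi(\tau)-\varphi(\nu)>0$. Let $z\in[0,1]^k$, and write $\bar z$ for the average of its coordinates.

If $\bar z\leq\tau$, take $x=(1,\dots,1)$. Every $y\in\HH^z_x\cap[0,1]^k$ has $\bar y\leq\bar z\leq\tau$. By Hoeffding's inequality, $P(\HH^z_x)\leq\exp\{-2k(\mu-\tau)^2\}$.

If $\bar z>\tau$, take $x=(\nu,\dots,\nu)$. Every $y\in\HH^z_x$ has $\sum_t(|y_t-z_t|-|y_t-\nu|)\leq0$. The summands are independent and lie in $[-1,1]$. By Jensen's inequality, their sum has mean at least $k\beta$. So $P(\HH^z_x)\leq\exp(-k\beta^2/2)$.

For the other two distances, the cube is an intersection of closed balls. By \eqref{ball}, it therefore contains the point given by Theorem \ref{positive}.
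\end{proof}

\section{Conclusion}\label{sD}

We have quantified the sense in which the random depth is available for every distribution. In a general separable metric space, and for $n\gg m\log m$, the level that can be promised has exact order $1/m$. For distributions with full support on a grid of $k\geq3$ points, the $\LL_2$ and supremum distances are the only $\LL_p$ distances that promise a positive level for all $m$. That level is $1/(k+1)$, and no norm does better.

These are worst-case results, and they do not conflict with the random symmetry that \citet{NA} report for their PET data. They show that, under the $\LL_1$ distance, the attained value of $\delta$ has to be checked on the data at hand.

Three questions remain open. We have not determined the best constant in Theorem \ref{metric}(i). We have not found the exact order in $m$ for distributions with full support in an infinite-dimensional Hilbert space. Finally, some norms that are neither smooth nor strictly convex have all cones $W(e)$ nontrivial and may still fail Assumption \ref{ass}; for any such norm we prove only the upper bound $1/(k+1)$.

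\end{document}
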